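\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Val}{\mathop{\mathrm{Value}}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newenvironment{procedure}[1]
{\par\medskip\hrule\begin{center}\large\textbf{#1}\end{center}\begin{enumerate}}
{\end{enumerate}\hrule\medskip}

\begin{document}

\title{Design Centering of Lipschitz Star-Shaped Patterns with Rotations:
Faster Graphical Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the largest copy of a star-shaped pattern is to be cut from a non-convex polytope in $\R^d$, with translation, rotation and scaling allowed. We ask how the time needed for a proven $\varepsilon$-optimal solution grows with $1/\varepsilon$. We assume that the Lipschitz constant of the pattern and the ratio of the diameter of the container to its inradius are bounded by a constant. The container may have cavities. The bounds below are for inputs with $O(\varepsilon^{1-d})$ faces, the size of a rasterized surface.

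One fast Fourier transform per orientation takes time $\tO(\varepsilon^{-3})$ in the plane and $\tO(\varepsilon^{-6})$ in space. We give deterministic algorithms with running times $\tO(\varepsilon^{-2})$ and $O(\varepsilon^{-4.999})$. Under the Strong Exponential Time Hypothesis, and for a large enough constant in the assumptions, no algorithm has an exponent below $2$ in the plane or below $9/2$ in space. Under this hypothesis the planar exponent is therefore settled, and the spatial one is not an integer. Its exact value remains open.
\end{abstract}

\section{Introduction}
Design centering is the problem of fitting the largest copy of a \textbf{pattern} $K$ into a \textbf{contour} $Q$. Its standard example is the cutting of a diamond from a rough stone \cite{Nguyen,Winterfeld}. A cutter may turn the stone, so the full problem is
\begin{equation}\label{problem}
\begin{gathered}
r\to\max\\
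\mbox{s.t.}\; x+rUK\subset Q,\quad x\in\R^d,\quad U\in\SO(d).
\end{gathered}
\end{equation}
The pair $(x,U)$ has $D=d(d+1)/2$ degrees of freedom.

Karpukhin \cite{Karpukhin} solves the case of fixed $U$ by an \emph{inverse graphical method}. It searches over the value of $r$ and rasterizes the set of placements that reach this value. The pattern need only be star-shaped, and the contour is an arbitrary polytope. In his experiments the method certifies optima much faster than Lipschitz branch-and-bound, but no running time bound is proved. This raises the question of what a certified optimum costs, and whether a graphical method can attain that cost.

We study this question for the full problem (\ref{problem}). We assume that the Lipschitz constant introduced in \cite{Karpukhin} is bounded and that the contour is not too elongated, see definition~\ref{regular}. Table~\ref{results} summarizes the results. The lower bounds rely on the Strong Exponential Time Hypothesis (SETH) and use contours with cavities.

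\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & FFT per orientation \cite{Kavraki} & Theorems \ref{general}, \ref{space} & Theorem \ref{lower} (SETH)\\
\hline
$d=2$ & $3$ & $2$ & $\ge 2$\\
$d=3$ & $6$ & $4.999$ & $\ge 4.5$\\
$d\ge4$ & $D$ & $D-1$ & not studied\\
\hline
\end{tabular}
\caption{Exponents of $1/\varepsilon$ for regular instances with $O(\varepsilon^{1-d})$ faces}
\label{results}
\end{table}

In every dimension a graphical method has to keep $O(\varepsilon^{1-D})$ boxes, and we classify all of them within that time, up to logarithms. In the plane this is optimal under SETH. In space it is not: the optimum can be certified in time polynomially smaller than the worst-case number of near-optimal boxes.

After a review of earlier work, section~\ref{general_section} develops the method in any dimension. Section~\ref{space_section} improves it in space, and section~\ref{lower_section} gives the lower bounds. The longer proofs are collected in the appendix.

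\section{Related work}
The global methods of Thach \cite{Thach} and of Nguyen and Strodiot \cite{Nguyen} treat convex patterns with fixed orientation. Karpukhin \cite{Karpukhin} extends the problem to star-shaped patterns. We take from his work the Lipschitz property and the scheme of searching over thresholds while pruning boxes.

Kavraki \cite{Kavraki} computes the raster of all forbidden translations of a body by one fast Fourier transform. Repeating this over a net of orientations and bisecting on $r$ solves (\ref{problem}) in time $\tO(\varepsilon^{-D})$ after rasterization. We know of no better published bound in terms of $\varepsilon$ for this class. The erosion of one Lipschitz graph by another in the plane is a bounded-difference $(\min,+)$-convolution, for which Chi, Duan, Xie and Zhang \cite{Chi} obtain time $\tO(\varepsilon^{-3/2})$. Our amortized cost per orientation is $\tO(\varepsilon^{-1})$, because different orientations share their work. Har-Peled and Kumar \cite{HarPeled} give proximity structures for the scaling distance of fat star-shaped bodies in fixed positions.

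Exact polygon containment is usually measured by the number of vertices, see \cite{Chan,Eom} for convex patterns and the survey in \cite{Kunnemann}. Exact algorithms are preferable when there are few faces and the accuracy is very high. K\"unnemann and Nusser \cite{Kunnemann} prove conditional lower bounds in the number of vertices, using long thin prongs, which a bounded Lipschitz constant excludes. As in one of their reductions, the rotation in our construction selects a group of tips. Encoding truth values by residues modulo primes goes back to Stockmeyer and Meyer \cite{Stockmeyer}.

We borrow two further ideas. The observation that a small part of an object needs only a coarse angular resolution underlies fast Radon transforms and backprojection \cite{Brady,Basu}. Applying the Loomis--Whitney inequality \cite{Loomis} scale by scale to a perturbed configuration is a technique from harmonic analysis, see \cite{Guth}.

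\section{Graphical method with rotations}\label{general_section}
Both $K$ and $Q$ are polytopes given by their boundary simplices, $N$ in total. The contour is compact and may have cavities. The pattern is star-shaped: the origin is an interior point, and each ray from it meets $\partial K$ once.

\begin{definition}\label{regular}
An instance is \textbf{$L$-regular} if
\begin{enumerate}
\item $K$ lies in the unit ball, and the hyperplanes of its faces are at distance at least $1/L$ from the origin;
\item $Q$ lies in $[0,1]^d$ and contains a ball of radius $1/L$.
\end{enumerate}
An \textbf{$\varepsilon$-solution} is a feasible triple $(x,U,r)$ with $r\ge r^*-\varepsilon$, where $r^*$ is the optimum of (\ref{problem}).
\end{definition}

Here $1/L\le r^*\le L/2$, so absolute and relative errors are equivalent. We fix $d\ge2$ and $L$, and constants may depend on both. We may assume that $\varepsilon$ is small. Input coordinates are rationals with $O(\log(N/\varepsilon))$ bits, time is measured on a word RAM, and $\tO$ hides powers of $\log(N/\varepsilon)$. Put $m=\dim\SO(d)=D-d$.

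Let $\varphi(y)=\min\{r\ge0\mid y\in rK\}$. On the cone over a face of $K$ this function is linear, with gradient of norm at most $L$. Hence $\varphi$ is $L$-Lipschitz, as in \cite{Karpukhin}, and $|y|\le\varphi(y)\le L|y|$. Define the open cone
\[
\Gamma(y,z,\rho)=\{(1-\mu)y+\mu z' \mid 0<\mu\le1,\ |z'-z|<\rho\}.
\]
The inequality $\varphi((1-\mu)y+\mu z')\le(1-\mu)\varphi(y)+\mu L|z'|$ gives
\begin{equation}\label{cone}
\varphi<t\ \mbox{ on }\ \Gamma(y,0,t/L)\quad\mbox{whenever }\varphi(y)=t>0.
\end{equation}

We identify a \textbf{placement} $g=(x,U)$ with the motion $g(q)=U^T(q-x)$. For $x\in Q$ the largest feasible radius is
\[
r(g)=\min_{q\in\partial Q}\varphi(g(q)).
\]
Indeed, the interior of $x+rUK$ is connected and contains $x$, so it lies in $Q$ exactly when it misses $\partial Q$.

\subsection{The algorithm}
Let $\delta$ be a power of two which is a sufficiently small constant multiple of $\varepsilon$. The first step replaces the contour by a finite set that is no larger than a surface at any scale.

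\begin{lemma}\label{raster}
In time $\tO(N\delta^{1-d}+\delta^{-d})$ one can compute
\begin{enumerate}
\item a table that evaluates $\varphi$ on a fixed bounded region in time $\tO(1)$, with error at most $\delta$;
\item a union $X$ of $O(1)$ dyadic cubes of constant side that contains all optimal centers;
\item a set $P\subset\delta\Z^d\cap[0,1]^d$ that meets $O(\tau^{1-d})$ dyadic cubes of side $\tau$, for every $\tau\in[\delta,2]$.
\end{enumerate}
If $x$ lies within a certain positive constant distance of $X$, then $x\in Q$ and, for every $g=(x,U)$,
\[
F(g):=\min_{q\in P}\varphi(g(q))=r(g)+O(\delta).
\]
\end{lemma}

The proof is in appendix~\ref{proofs}. From now on a \textbf{cube} is a half-open dyadic cube of side between $\delta$ and $2$ that meets $P$. The cubes form a tree of height $h=\log_2(2/\delta)$ with root $[0,2)^d$. Put
\[
F_C(g)=\min_{q\in P\cap C}\varphi(g(q)).
\]
Let $C$ have center $c$ and side $\tau$. The \textbf{$s$-key} of $g=(x,U)$ for $C$ consists of the cell of the grid $s\Z^d$ containing $g(c)$ and the cell of the grid $(s/\tau)\Z^{d\times d}$ containing $U$. If $g$ and $g'$ have the same key, then they differ by $O(s)$ on $C$. So there is a constant $A$ with
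\begin{equation}\label{key}
|F_C(g)-F_C(g')|\le As.
\end{equation}

Fix a threshold $t\in[1/(2L),L]$. The next procedure approximates $F_C(g)-t$. All its calls for this threshold share one dictionary, which is initially empty.

\begin{procedure}{The evaluation procedure $\Val(C,g)$}
\item If $C$ is a leaf with point $q$, return the tabulated value of $\varphi(g(q))$ minus $t$. Otherwise set $s=1$.
\item\label{lookup} Look up $C$, $s$ and the $s$-key of $g$. If there is no entry, compute the minimum of $\Val(C',g)$ over the children $C'$ of $C$ and store it. Let $v$ be the stored number.
\item\label{test} If $16hAs\le\delta+|v|$, return $v$. Otherwise halve $s$ and go to step~\ref{lookup}.
\end{procedure}

Cover $\SO(d)$ by finitely many Cayley charts $a\mapsto U_i(I-S(a))(I+S(a))^{-1}$. Here $U_i$ is a rational rotation and $S(a)$ is the skew matrix with entries $a\in[-1,1]^m$. These charts are bi-Lipschitz. A \textbf{box} is a dyadic cube of parameters $(x,a)\in X\times[-1,1]^m$ in one chart. Let $A_1$ be a large constant.

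\begin{procedure}{The domain estimation procedure}
\item Start with $O(1)$ active boxes that cover all the parameters.
\item\label{take} Take an active box of side $s$ with center $g$. Compute $v=\Val(C,g)$ for the root $C$.
\item If $v\ge-A_1\delta$, stop and return $g$. Otherwise, discard the box if $v<-A_1s$, and replace it by its $2^D$ children if $v\ge -A_1s$.
\item If active boxes remain, go to step~\ref{take}. Otherwise report failure.
\end{procedure}

A box of side $\delta$ is never split. The complete algorithm bisects on $t$ and runs this procedure for each threshold.

\subsection{Formal study}
We begin with the error of the evaluation procedure. Let
\[
\psi(v)=\operatorname{sign}(v)\ln(1+|v|/\delta).
\]

\begin{lemma}\label{accuracy}
Let $v=\Val(C,g)$, or let $v$ be a number stored for $C$ during this call. Put $G=F_C(g)-t$. Then $|\psi(v)-\psi(G)|\le2$. In particular, $\delta+|v|$ and $\delta+|G|$ differ by a factor less than $8$, and $G$ has the sign of $v$ if $|v|>7\delta$.
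\end{lemma}
\begin{proof}
We show that the error at height $j$ is at most $1+j/h$. For leaves this follows from $\psi'\le1/\delta$. Since $\psi$ is increasing, taking a minimum does not increase the error. So a number $v$ stored at height $j$ by a call with placement $g_0$ has error at most $1+(j-1)/h$ with respect to $G_0=F_C(g_0)-t$.

If $v$ is returned for $g$, then (\ref{key}) and step~\ref{test} give
\[
|G-G_0|\le\frac{\delta+|v|}{16h}\le\frac{\delta+|G_0|}{2h}.
\]
Between $G_0$ and $G$ we thus have $\psi'\le2/(\delta+|G_0|)$. Hence $|\psi(G)-\psi(G_0)|\le1/h$, which completes the induction. The last claims follow from $e^2<8$.
\end{proof}

The running time depends on the following consequence of (\ref{cone}), proved in the appendix. It says that the placements close to a given level fill only a hypersurface.

\begin{lemma}\label{band}
Let $f(y)=\min_{w\in W}\varphi(y+w)$ for a finite nonempty set $W$. Let $t\in[1/(2L),L]$, $M\ge1$ and $0<s\le u=O(1)$. Inside any ball of radius $u$, the set $\{|f-t|\le Ms\}$ meets $O(M^d(u/s)^{d-1})$ grid cells of side $s$.
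\end{lemma}

For fixed $U$, each $F_C$ has this form as a function of the translation.

\begin{lemma}\label{cost}
Fix $t$. Any sequence of $T$ calls $\Val(C,g)$, with centers in $[0,1]^d$ and cubes of side at most $\sigma$, takes time
\[
\tO\bigl(T+\delta^{1-D}\sigma^{(d-1)(d-2)/2}\bigr).
\]
\end{lemma}
\begin{proof}
Apart from recursion, a call makes $O(h)$ dictionary operations. Recursive calls occur only when an entry is created, and there are at most $2^d$ per entry. It therefore suffices to count the entries.

Each cube has $O(1)$ entries with $s=1$. Suppose that $g$ creates an entry with $s<1$. Then the number $v$ found at resolution $2s$ satisfied $\delta+|v|<32hAs$. Thus $s=\Omega(\delta/h)$, and lemma~\ref{accuracy} with (\ref{key}) gives $|F_C(g)-t|=O(hs)$.

If $C$ has side $\tau$, then $O((1+\tau/s)^m)$ cells of the rotation grid meet $\SO(d)$. Choose a rotation in each. Replacing $U$ by the chosen rotation while keeping $g(c)$ changes $F_C$ by $O(s)$. So lemma~\ref{band} leaves $\tO(s^{1-d})$ cells for $g(c)$ per rotation cell. Summing over $s$ and over the cubes of side $\tau$, we get
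\[
\tO\bigl(\tau^{1-d}\,\delta^{1-d}(\tau/\delta)^m\bigr)=\tO\bigl(\delta^{1-D}\tau^{(d-1)(d-2)/2}\bigr)
\]
entries. It remains to sum over $\tau\le\sigma$.
\end{proof}

\begin{theorem}\label{general}
For fixed $d\ge2$ and $L$, an $\varepsilon$-solution of an $L$-regular instance can be computed deterministically in time
\[
\tO\bigl(N\varepsilon^{1-d}+\varepsilon^{1-D}\bigr).
\]
\end{theorem}
\begin{proof}
Apply lemma~\ref{accuracy} to the domain estimation procedure. A returned placement satisfies $F(g)\ge t-O(\delta)$. The center of a discarded box satisfies $F(g)\le t-(A_1/8-1)s$. Since $F$ is Lipschitz in the parameters and $A_1$ is large, $F<t$ on that whole box. Failure therefore implies $r^*\le t+O(\delta)$.

The center of a split box satisfies $t-O(s)\le F(g)<t$. Apply lemma~\ref{band} to each of the $O(s^{-m})$ central rotations. This shows that $O(s^{1-D})$ boxes of side $s$ are split. By lemma~\ref{cost}, one threshold costs $\tO(\delta^{1-D})$.

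The procedure returns a placement for $t^-=1/(2L)$, and $t^+=L$ is an upper bound for $r^*$. Test the midpoint, and let it replace $t^-$ on success and $t^+$ on failure. After $O(h)$ rounds we have $t^+-t^-\le\delta$. The last returned placement is feasible with radius $t^--O(\delta)$, while $r^*\le t^++O(\delta)$. This is an $\varepsilon$-solution. Placements are passed down the recursion unchanged, so all numbers have $O(\log(N/\varepsilon))$ bits.
\end{proof}

The number of boxes cannot be reduced by better pruning alone. Let $K$ approximate the unit ball within $\varepsilon$, and let $Q=[0,1]^{d-1}\times[0,1/2]$. Every rotation, with every center in $[1/4,3/4]^{d-1}\times\{1/4\}$, is then $\varepsilon$-optimal. These placements meet $\Omega(\varepsilon^{1-D})$ boxes of side $\varepsilon$.

\section{Solving the problem in space}\label{space_section}
For $d=3$ the exponent $5$ can nevertheless be improved. If all the contacts between the pattern and the contour are near one line, then a rotation about this line hardly matters. If they are not, the placement belongs to an exceptional set that is polynomially smaller.

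\subsection{The modified algorithm}
Choose a power of two $\sigma$ and put
\[
w=\sigma^3,\qquad b=w^{-12},\qquad s_1=b^{-26},\qquad \delta=ws_1=\sigma^{939},
\]
with $\delta=\Theta(\varepsilon)$ as before. These exponents have not been optimized. In place of a call at the root, we take the minimum of $\Val(C,g)$ over the $O(\sigma^{-2})$ cubes of side $\sigma$. We call this an \textbf{evaluation}. It has the accuracy stated in lemma~\ref{accuracy}. Let $A_2$ be a large constant.

\begin{procedure}{The domain estimation procedure in space}
\item Run the previous procedure, but keep the boxes of side $s_1$ that it would split. Apply steps~\ref{mark}--\ref{finish} to each kept box. Let $g_0=(x_0,U_0)$ be its center.
\item\label{mark} Mark the cubes $C$ of side $w$ with $\Val(C,g_0)\le A_2s_1$. Draw a line $\ell$ through one marked center and a marked center farthest from it. Call the box \textbf{thin} if all marked centers are within $10w$ of $\ell$, and \textbf{wide} otherwise.
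\item For a wide box, list an $O(\delta)$-net of its rotations, of size $O(w^{-3})$. For a thin box, consider only the rotations $VU_0$, where $V$ turns by an angle $O(s_1)$ about an axis orthogonal to $\ell$. List $O(w^{-2})$ rational rotations that approximate them within $O(\delta)$.
\item\label{finish} For each listed rotation, run the previous procedure on the translation alone. Start from a region of side $O(s_1)$ about $x_0$. If a placement is found, return it.
\item If no placement has been returned, report failure.
\end{procedure}

A kept box has $F(g_0)<t$, so at least one cube is marked.

\subsection{Formal study}
There are $O(s_1^{-5})$ kept boxes. The main geometric fact is that few of them are wide.

\begin{lemma}\label{wide}
The number of wide boxes is $O(s_1^{-5}w^3)$.
\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{space}
For $d=3$ and fixed $L$, an $\varepsilon$-solution of an $L$-regular instance can be computed deterministically in time
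\[
\tO\bigl(N\varepsilon^{-2}+\varepsilon^{-5+1/939}\bigr).
\]
For $N=O(\varepsilon^{-2})$ this is $O(\varepsilon^{-4.999})$.
\end{theorem}
\begin{proof}
A returned placement has $F\ge t-O(\delta)$, and its center is within $O(s_1)$ of $X$. We show that failure implies $F\le t+O(\delta)$ on every kept box. The bisection in theorem~\ref{general} then applies unchanged. For wide boxes the claim follows from the Lipschitz property.

Let $g=(x,U)$ lie in a thin box. Write $U=RVU_0$, where $R$ turns about the direction of $\ell$, $V$ turns about an orthogonal direction, and both angles are $O(s_1)$. Precompose $g$ with the rotation about $\ell$ whose matrix is $R$. The resulting placement has rotation $VU_0$ and center $x+O(s_1)$. Round its rotation to the list, and call the result $g'$. This placement is covered by step~\ref{finish}.

On marked cubes, $g'$ differs from $g$ by $O(ws_1+\delta)=O(\delta)$. On all cubes it differs from $g_0$ by $O(s_1)$, with a constant independent of $A_2$. An unmarked cube satisfies $F_C(g_0)\ge t+(A_2/8-1)s_1$, and hence $F_C(g')\ge t$. Therefore
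\[
F(g')\ge\min\{t,\ F(g)-O(\delta)\}.
\]
Failure gives $F(g')<t$, which proves the claim.

By lemma~\ref{band}, step~\ref{finish} makes $O(w^{-2})$ evaluations per rotation. Thin boxes thus need $O(s_1^{-5}w^{-4})=O(\delta^{-5}w)$ evaluations in total. By lemma~\ref{wide}, wide boxes need $O(s_1^{-5}w^{-2})$. The first step and the marking cost less. So there are $O(\delta^{-5}w\sigma^{-2})=O(\delta^{-5}\sigma)$ calls, all on cubes of side at most $\sigma$. Lemma~\ref{cost} bounds the time by $\tO(\delta^{-5}\sigma)$.
\end{proof}

\section{Lower bounds and comparison}\label{lower_section}
SETH \cite{Impagliazzo} states that for every $\beta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\beta)n})$. The next theorem applies to all algorithms, including those that never rasterize.

\begin{theorem}\label{lower}
Assume SETH. There is an absolute constant $L_0$ with the following property. For every $\beta>0$, no algorithm computes $\varepsilon$-solutions of all $L_0$-regular instances with $N=O(\varepsilon^{1-d})$ in time
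\[
O(\varepsilon^{-2+\beta})\ \mbox{ for } d=2,\qquad\mbox{or}\qquad O(\varepsilon^{-9/2+\beta})\ \mbox{ for } d=3.
\]
\end{theorem}

We outline the construction here and prove the theorem in the appendix. The pattern stands on a pivot. Its other tips lie near concentric spheres about the pivot, at spacing of order $\sqrt\varepsilon$. Each sphere meets a perforated horizontal plate, and each plate checks one constraint.

In space, an assignment is stored in three parts of the placement. The position of the pivot has about $\varepsilon^{-2}$ distinguishable values, and so does the tilt. The rotation about the vertical has about $\varepsilon^{-1/2}$, because the contacts lie within $O(\sqrt\varepsilon)$ of a vertical line. The product is $\varepsilon^{-9/2}$.

\begin{corollary}
Assume SETH and fix $L\ge L_0$. Let $\chi_d$ be the infimum of the exponents $\chi$ such that $\varepsilon$-solutions of $L$-regular instances with $N=O(\varepsilon^{1-d})$ can be computed in time $O(\varepsilon^{-\chi})$. Then
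\[
\chi_2=2,\qquad 9/2\le\chi_3<4.999.
\]
\end{corollary}

\section{Conclusions and future work}
For regular instances, all orientations can be handled at an amortized cost equal to the size of one rasterized surface, up to logarithms. Under SETH this gives the optimal exponent in the plane. In space one can do polynomially better, and the optimal exponent lies in $[9/2,5)$.

We have not closed the gap in space. The number $9/2$ appears both in the lower bound and in the local count behind lemma~\ref{wide}, and we conjecture that $\chi_3=9/2$. A proof along our lines would have to avoid the losses caused by nearly collinear contacts.

The results are asymptotic, and the algorithms have not been implemented. The further gain in theorem~\ref{space} is of theoretical interest only. We do not improve on the Fourier transform for a single orientation, and the lower bounds do not cover convex patterns or contours without cavities.

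\appendix
\section{Proofs}\label{proofs}

\subsection{Supporting theory}
The first lemma is a standard fact about cone conditions, compare \cite[Chapter~15]{Mattila}.

\begin{lemma}\label{graphs}
Fix $\rho,R>0$. Suppose that for every $y\in S\subset\R^d$ there is a point $z$ with $|z-y|\le R$ and $\Gamma(y,z,\rho)\cap S=\emptyset$. For $0<s\le u=O(1)$, the part of $S$ in a ball of radius $u$ meets $O((u/s)^{d-1})$ grid cells of side $s$.
\end{lemma}
\begin{proof}
We have $|z-y|\ge\rho$, since $y\notin\Gamma(y,z,\rho)$. Round $z-y$, with error at most $\rho/4$, to a vector $v$ from a fixed finite set. Divide the points in the ball into $O(1)$ classes, each with a common $v$ and with diameter less than $\rho/4$.

For distinct $y,y'$ in one class, neither $y'-y$ nor $y-y'$ lies in $\Gamma(0,v,\rho/2)$. So the angle between $y'-y$ and the line $\R v$ is bounded below. Each class is thus the graph of an $O(1)$-Lipschitz function on a subset of $v^\perp$, and the count follows.
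\end{proof}

\begin{proof}[Proof of lemma~\ref{band}]
If $Ms\ge t/2$, then $u/s=O(M)$ and the trivial count suffices. Otherwise put $t_0=t-Ms\ge t/2$ and $S=\{f=t_0\}$.

Let $y\in S$ and let $w\in W$ attain the minimum. By (\ref{cone}), $f<t_0$ on $\Gamma(y,-w,t_0/L)$. Also $|y+w|\le L$. Hence lemma~\ref{graphs} applies to $S$.

Now let $f(y)=\varphi(y+w)=t'\in[t_0,t_0+2Ms]$. Moving $y$ towards $-w$ by the distance $|y+w|(1-t_0/t')\le2Ms$ makes $f\le t_0$. So $y$ is within $2Ms$ of $S$. Cover the relevant part of $S$ by $O((1+u/(Ms))^{d-1})$ cells of side $Ms$. The $2Ms$-neighborhood of each meets $O(M^d)$ cells of side $s$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{raster}]
Take a sufficiently fine grid of mesh $\Theta(\delta)$ on $\partial[-1,1]^d$. Test each grid point against the cone over each face of $K$. This gives $\varphi$ on the grid in time $\tO(N\delta^{1-d})$. Homogeneity and rounding give the required table.

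Put $\rho=1/L^2$. Optimal centers are at distance at least $\rho$ from $\partial Q$. Divide $[0,1]^d$ into $O(1)$ equal dyadic cubes of diameter at most $\rho/4$. Let $X$ consist of those whose centers lie in $Q$ at distance at least $3\rho/4$ from $\partial Q$. Each test takes time $\tO(N)$. The set $X$ contains all optimal centers. Every $x$ within $\rho/8$ of $X$ lies in $Q$, at distance at least $\rho/2$ from $\partial Q$.

Let $P_0$ consist of the points of $\delta\Z^d\cap[0,1]^d$ within $\sqrt d\,\delta$ of $\partial Q$. They are listed in time $\tO(\delta^{1-d})$ per face. Replacing $\partial Q$ by $P_0$ in the formula for $r(g)$ changes it by $O(\delta)$.

Put $\rho'=\rho/(4L)$ and fix a finite $(\rho'/2)$-net of $[-1,1]^d$. Include $q\in P_0$ in $P$ if
\[
\bigl(q+\Gamma(0,v,\rho'/2)\bigr)\cap P_0=\emptyset
\]
for some $v$ in this net. For each $v$, all these tests together amount to one convolution of indicator arrays. This takes time $\tO(\delta^{-d})$. Lemma~\ref{graphs} gives the bound on the number of cubes.

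Finally, let $x$ be within $\rho/8$ of $X$, and let $q$ minimize $\varphi(g(q))$ over $P_0$. The minimum is at least $\rho/4$. By (\ref{cone}), $\Gamma(q,x,\rho')$ misses $P_0$. Rounding $x-q$ to the net shows that $q\in P$. So the minima over $P$ and $P_0$ agree.
\end{proof}

\subsection{Proof of lemma~\ref{wide}}
\begin{proof}
In a wide box, take the two marked centers that define $\ell$ and a third one at distance more than $10w$ from $\ell$. The longest side of this triangle is at most twice the side on $\ell$. So its width, which equals its smallest altitude, is at least $5w$.

Each of the three marked cubes contains a point $q_i\in P$ with $\varphi(g_0(q_i))\le t+O(s_1)$. Let $C_i$ be the cube of side $1/b$ containing $q_i$, and let $c_i$ be its center. Each $c_i$ is within $w$ of the corresponding marked center. Hence the triangle $c_1c_2c_3$ has altitudes $h_1,h_2,h_3\ge w$. Since $F(g_0)\ge t-O(s_1)$, the placement $g=g_0$ satisfies
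\begin{equation}\label{three}
|F_{C_i}(g)-t|\le A_3s_1,\qquad i=1,2,3,
\end{equation}
for a constant $A_3$.

By lemma~\ref{raster} there are $O(b^6)$ triples of such cubes. Fix one, and call a box \emph{relevant} if it contains a solution of (\ref{three}). By lemma~\ref{band} there are $O(b^5)$ relevant boxes of side $1/b$. We claim that
\begin{equation}\label{step}
\begin{gathered}
\mbox{a box of side $u\in[bs_1,1/b]$ contains}\\
\mbox{$O(b^{9/2}w^{-3})$ relevant boxes of side $u/b$.}
\end{gathered}
\end{equation}
Applying this $25$ times bounds the number of wide boxes by
\[
O\bigl(b^{11}(b^{9/2}w^{-3})^{25}\bigr)=O\bigl(b^{130}\,b^{-13/2}w^{-75}\bigr)=O(s_1^{-5}w^3).
\]

To prove (\ref{step}), let $\bar g$ be the center of the box and put $y_i=\bar g(c_i)$. Describe a placement $g$ in the box by $v=g(c_1)-y_1$ and by the rotation vector $\omega$ of $g\bar g^{-1}$. These are bi-Lipschitz coordinates of size $O(u)$. Put
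\[
p_i=v+\omega\times(y_i-y_1).
\]
Since $u^2\le u/b$ and $C_i$ has side $1/b$,
\[
g(q)=\bar g(q)+p_i+O(u/b)\qquad\mbox{for }q\in C_i.
\]
Thus (\ref{three}) implies $\min_{q\in P\cap C_i}\varphi(\bar g(q)+p_i)=t+O(u/b)$. By lemma~\ref{band}, each $p_i$ is confined to a set of $O(b^2)$ cells of side $u/b$, and this set does not depend on $g$.

Let $e_{ij}$ be a unit vector along $y_i-y_j$, and let $\nu$ be a unit normal to the triangle $y_1y_2y_3$. Introduce the six linear coordinates
\[
\alpha_{ij}=e_{ij}\cdot p_i=e_{ij}\cdot p_j\quad(i<j),\qquad \beta_i=\nu\cdot p_i,
\]
and round them to multiples of $u/b$. The rounded triples
\[
(\alpha_{12},\alpha_{13},\beta_1),\qquad(\alpha_{12},\alpha_{23},\beta_2),\qquad(\alpha_{13},\alpha_{23},\beta_3)
\]
depend only on $p_1$, $p_2$, $p_3$ respectively. So they lie in sets $T_1,T_2,T_3$ of size $O(b^2)$.

Write $T_i(\beta)$ for the slice of $T_i$ with last coordinate $\beta$. Each $\beta_i$ takes $O(b)$ values. Apply the Loomis--Whitney inequality \cite{Loomis} for fixed $\beta_1,\beta_2,\beta_3$, and then the Cauchy--Schwarz inequality. The number of rounded six-tuples is at most
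\[
\prod_{i=1}^3\sum_{\beta}|T_i(\beta)|^{1/2}\le\prod_{i=1}^3\bigl(O(b)\,|T_i|\bigr)^{1/2}=O(b^{9/2}).
\]

It remains to bound the number of boxes per six-tuple. The linear map $(v,\omega)\mapsto(\alpha,\beta)$ has bounded norm and splits into two blocks. The coordinates $\alpha$ depend on the part of $v$ in the plane of the triangle and on $\omega\cdot\nu$. This block has determinant $\pm h_1\sin\theta$, where $\theta$ is the angle at $y_1$. The coordinates $\beta$ depend on the other three components, with determinant $\pm|y_2-y_1||y_3-y_1|\sin\theta$.

The whole determinant therefore has absolute value $h_1h_2h_3\ge w^3$. The small boxes that meet the preimage of one rounding cell all lie in the preimage of a cube of side $O(u/b)$. By comparing volumes, there are $O(w^{-3})$ of them. This proves (\ref{step}).
\end{proof}

\subsection{Proof of theorem~\ref{lower}}
\begin{proof}
Put $\kappa=4$ for $d=2$ and $\kappa=9$ for $d=3$. Take a $k$-CNF formula with $n$ variables and $M\le(4n)^k$ clauses, where $k$ is fixed and $n$ is large. We call $e_d$ vertical and write $y'\in\R^{d-1}$ for the horizontal part of $y\in\R^d$. The constants in the geometric estimates are absolute.

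\medskip\noindent\textbf{Encoding of assignments.}
Divide the variables into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$. Divide each group into blocks of $\lfloor\log_2n\rfloor$ variables, the last possibly shorter. Give each block its own prime in $[n,4n]$. The product of the primes of any group is at most some $\Pi=2^{n/\kappa+o(n)}$.

Every integer encodes an assignment of a group: each block reads the low bits of the residue modulo its prime. By the Chinese remainder theorem, all assignments of one group are encoded by integers in $[0,\Pi)$. All assignments of two groups are encoded by integers in $[0,\Pi^2)$.

We distribute the groups over four vectors $J,Z_0,Z_1,Z_2\in\Z^{d-1}$:
\begin{itemize}
\item each coordinate of $J$ and of $Z_2$ carries one group;
\item each coordinate of $Z_0$ carries two groups;
\item the first coordinate of $Z_1$ carries none, and for $d=3$ its second coordinate carries one.
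\end{itemize}
This makes $\kappa$ groups in total.

\medskip\noindent\textbf{Tests.}
Put $H=(4n)^{3k}$. A \emph{test} consists of an integer vector $c=(c_0,c_1,c_2)$, a set of indices $J$ for which it is \emph{enabled}, and a set of \emph{accepted} vectors $z\in\Z^{d-1}$. Its \emph{height} is $R_c=c_2/c_0$.

The three tests $(1,0,1)$, $(1,0,2)$ and $(2,1,3)$ are always enabled and accept every $z$. Their vectors form a basis of $\Z^3$.

There is one more test for each clause $j=1,\dots,M$. For every block that occurs in the clause and is carried by some $Z_l$, require that $c_l\equiv1$ modulo its prime, and that the other two entries of $c$ vanish modulo this prime. These conditions prescribe $c$ modulo a number at most $(4n)^k$. We can therefore meet them with
\[
H\le c_0\le2H,\qquad 0\le c_1\le H,\qquad \Bigl|R_c-\frac32-\frac{j}{2M+2}\Bigr|\le\frac{(4n)^k}{H}.
\]
The residues of
\[
z=c_0Z_0+c_1Z_1+c_2Z_2
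\]
determine all variables of the clause that are not carried by $J$. Accept a vector $z$ if the values read from its residues satisfy the clause. Enable the test for $J$ if no literal carried by $J$ is true.

The encoded assignment satisfies the formula exactly when every test enabled for $J$ accepts $\sum_lc_lZ_l$. All heights lie in $[1,2]$, and they differ pairwise by $\Omega(H^{-1/3})$.

\medskip\noindent\textbf{The pattern.}
Let $\sigma$ be the largest power of two not exceeding $1/(H^5\Pi)$, and put $\lambda=H^2\sigma^2$. For $J\in\Z^{d-1}$ with $100\sigma\|J\|_\infty\le1/H$, let $v_J$ be the unit vector along $(100\sigma J,1)$. Let $V_J$ be the shortest rotation taking $e_d$ to $v_J$.

Distinct vectors $v_J$ make angles of at least $99\sigma$. Since $d\le3$, every unit vector within $1/(2H)$ of $e_d$ makes an angle of at most $71\sigma$ with some $v_J$. For each test $c$ enabled for $J$, define the \emph{tip}
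\[
a_{c,J}=V_J(\sigma c_1e_1+c_2e_d)/c_0.
\]
It makes an angle of at most $\sigma$ with $v_J$, and $R_c\le|a_{c,J}|\le R_c(1+\sigma^2)$.

Let $B_0$ be the ball of radius $1/10$ about $z_0=e_1+e_d/2$. The \emph{spike} of a point $a$ is the convex hull of $a$ and $B_0$. Fix a rational simplex $T$ with pairwise distinct edge lengths that contains the ball of radius $3$ about $0$. Choose it so that the spikes of its vertices miss the segment $[0,2e_d]$. This is possible because, from $B_0$, that segment is seen in directions within $70^\circ$ of $-e_1$. Put one vertex far away in direction $e_1$, and the others far away in directions nearly orthogonal to $e_1$.

Let $K_0$ be the union of the spikes of all the tips, of the vertices of $T$, and of the \emph{pivot} $0$. It is star-shaped about every point of $B_0$, and its convex hull is $T$.

\medskip\noindent\textbf{The contour.}
We build one contour $Q_\gamma$ for each $\gamma\in H^{-2}\Z\cap[0,1)$. Put $\Omega_0=[-1/H,1/H]^{d-1}$. The \emph{floor} is the plate $\Omega_0\times[-\sigma^2,0]$. The \emph{screen} of a test $c$ is the plate
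\[
\Omega_0\times[h_c,h_c+\sigma^2],\qquad h_c=R_c(1-4000\sigma^2),
\]
with vertical holes drilled through it. The cross-sections of the holes are $(d-1)$-cubes of half-side $10^6\sigma^2$, centered at the points
\begin{equation}\label{holes}
\lambda(z+\gamma c_1e_1')/c_0,\qquad z\mbox{ accepted by }c.
\end{equation}
We drill only the holes that lie in the interior of $\Omega_0$. They are pairwise disjoint, because $\lambda/c_0\ge H\sigma^2/2$. Let $Q_\gamma$ be $(1+H^{-2})T$ with the interiors of the floor and the screens removed.

Consider a similarity $G(a)=p+rUa$ and an index $J$. Put $W=UV_J$ and
\[
y_0=p',\qquad y_1=\sigma r(We_1)',\qquad y_2=r(We_d)'.
\]
The horizontal position of a tip is then
\begin{equation}\label{position}
G(a_{c,J})'=(c_0y_0+c_1y_1+c_2y_2)/c_0.
\end{equation}

\medskip\noindent\textbf{A satisfying assignment gives a placement with $r=1$.}
Encode the assignment by integers in the ranges given above. Set $r=1$ and $p=(\lambda Z_0,0)$. Choose a rotation $W$ near the identity with $(We_d)'=\lambda Z_2$. For $d=3$, use the remaining freedom to make the second coordinate of $y_1$ equal to that of $\lambda Z_1$.

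The prescribed entries of $(We_d)'$ are at most $\sigma H^{-3}$, and the prescribed entry of $We_1$ is at most $H^{-3}$. So such a $W$ exists within $O(H^{-3})$ of the identity. Now choose the first coordinate of $Z_1$, and the value of $\gamma$, so that
\[
|y_1-\lambda(Z_1+\gamma e_1')|\le\sigma^2.
\]
With $U=WV_J^T$, the map $G$ is within $O(H^{-3})$ of the identity. Hence $G(T)\subset(1+H^{-2})T$. It remains to check that the spikes avoid the interiors of the plates.

The spikes of the vertices of $T$ are at constant distance from all plates. Assign height $0$ to the pivot and to the floor. A moved spike of height $R$ is within $O(1/H)$ of the spike of $Re_d$. A plate of height $R'$ is within $O(1/H)$ of $R'e_d$. For $z\in B_0$, the point $(1-\mu)Re_d+\mu z$ is at distance at least
\[
\max\{0.9\mu,\ |R-R'|-3\mu\}\ge|R-R'|/5
\]
from $R'e_d$. So a spike can meet only the plate of its own height. The spike of the pivot lies above the floor.

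Consider the screen of $c$. Each tip is the highest point of its spike. For $J'\ne J$, the vector $Ua_{c,J'}$ makes an angle of at least $97\sigma$ with $e_d$. Its height is at most $R_c(1+\sigma^2)\cos(97\sigma)<h_c$, so this spike stays below the screen.

If $c$ is enabled for $J$, then it accepts $\sum_lc_lZ_l$. By (\ref{position}), the tip $G(a_{c,J})$ is horizontally within $\sigma^2$ of the center of a hole. It is at most $8002\sigma^2$ above $h_c$. The part of its spike above $h_c$ is therefore within $10^5\sigma^2$ of the tip, and it passes through the hole. Thus $G(K_0)\subset Q_\gamma$.

\medskip\noindent\textbf{A placement with $r\ge1-\sigma^2$ gives a satisfying assignment.}
Suppose that $G(K_0)\subset Q_\gamma$. By convexity $G(T)\subset(1+H^{-2})T$, so $r=1+O(H^{-2})$. Write the vertices of $G(T)$ in barycentric coordinates of $(1+H^{-2})T$. This gives a stochastic matrix whose determinant has absolute value $1-O(H^{-2})$.

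By Hadamard's inequality, every column has Euclidean norm $1-O(H^{-2})$. Hence every column has an entry $1-O(H^{-2})$. So $G$ permutes the vertices of $T$ up to $O(H^{-2})$. The edge lengths are distinct, which forces the trivial permutation. Thus $G$ is within $O(H^{-2})$ of the identity.

We have $p_d\ge0$. Otherwise the segment from $p$ to $G(z_0)$ would cross the top of the floor at an interior point of $G(K_0)$.

Choose $J$ such that $v_J$ makes an angle of at most $71\sigma$ with $U^Te_d$. Let $c$ be any test enabled for $J$. The height of its tip is at least
\[
(1-\sigma^2)R_c\cos(72\sigma)>h_c+\sigma^2.
\]
So the tip is above the top of the screen by some $\xi>0$. Both $\xi$ and the horizontal position of the tip are $O(H^{-2})$.

The interior of the spike meets the top plane of the screen in a set that contains a $(d-1)$-ball of radius $\Omega(\xi)$, at distance $O(\xi)$ from the tip. This ball lies over $\Omega_0$, so it must lie in a single hole. Consequently $\xi=O(\sigma^2)$, and the tip is horizontally within $O(\sigma^2)$ of the center of that hole.

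Put $\tilde y_1=y_1-\lambda\gamma e_1'$, and put $\tilde y_l=y_l$ for $l=0,2$. By (\ref{holes}) and (\ref{position}), every enabled test has an accepted vector $z_c$ with
\begin{equation}\label{passed}
\sum_lc_l\tilde y_l=\lambda z_c+O(c_0\sigma^2).
\end{equation}
The first three tests form a basis of $\Z^3$. So they give $\tilde y_l=\lambda Z_l+O(\sigma^2)$ for some $Z_l\in\Z^{d-1}$. Substituting this into (\ref{passed}) for a clause test, we find
\[
z_c-\sum_lc_lZ_l=O(H\sigma^2/\lambda)=O(1/H).
\]
The left side is an integer vector, so it is zero. Hence $(J,Z_0,Z_1,Z_2)$ encodes a satisfying assignment.

\medskip\noindent\textbf{Size and running time.}
The gauge $\varphi_0$ of $K_0$ about $z_0$ is the minimum of the gauges of its spikes, so it is $10$-Lipschitz. Take the standard triangulation of a sufficiently fine grid of mesh $\Theta(\sigma^2)$ on $\partial[-1,1]^d$. Evaluate $\varphi_0$ at the vertices to the accuracy of the mesh, interpolate linearly, and extend homogeneously. After multiplication by $1+\sigma^2/8$, this gives an $O(1)$-Lipschitz piecewise linear gauge $\varphi$ with
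\[
\varphi_0\le\varphi\le(1+\sigma^2/4)\varphi_0.
\]
Let $K$ be the corresponding polytope.

If the formula is satisfiable, then $K$ fits into some $Q_\gamma$ with radius $1$. If $K$ fits into some $Q_\gamma$ with radius at least $1-\sigma^2/2$, then $K_0$ fits with radius at least $1-\sigma^2$, and the formula is satisfiable. After translations and scalings by absolute constants, all the instances $(K,Q_\gamma)$ are $L_0$-regular for an absolute $L_0$. Solving these $H^2$ instances with a suitable $\varepsilon=\Theta(\sigma^2)$ therefore decides the formula.

Each instance has $O(\sigma^{-2(d-1)})=O(\varepsilon^{1-d})$ faces, with coordinates of $O(\log(1/\varepsilon))$ bits. There are $\sigma^{-(d-1)}n^{O(k)}$ spikes, so the construction takes time
\[
\sigma^{-3(d-1)}n^{O(k)}\le2^{3n/4+o(n)}.
\]
Finally, $1/\varepsilon=2^{2n/\kappa+o(n)}$. An algorithm with running time $O(\varepsilon^{-\kappa/2+\beta})$ would thus decide $k$-SAT in time
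\[
2^{(1-2\beta/\kappa)n+o(n)}+2^{3n/4+o(n)}
\]
for every fixed $k$. This contradicts SETH.
\end{proof}

\end{document}
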